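\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A short proof of the fault threshold in\\
$\ell_1$-state-and-fault estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Hashimoto, Chong and
Dimarogonas: their $\ell_1$-estimator recovers the states and faults of a
multi-agent system from relative measurements if and only if, at every time,
fewer than half of the nodes are faulty. The proof rests on one application
of the triangle inequality, which gives sufficiency, and on its equality
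case, which gives necessity. No result from compressive sampling or algebraic
graph theory is used. Separately, we sharpen their bound on the effect of an
inexact previous estimate, and show that their constant needs a qualification
when the minimizer is not unique.
\end{abstract}

\section{Introduction}
Vehicles in a platoon and robots in a formation often measure only the
differences between their own states and those of their neighbors. Such
measurements make faults hard to locate, since a jump of some agents looks
exactly like the opposite jump of all the others. It is therefore important
to know how many agents may fail together before an estimator blames the
wrong ones.

Questions of this kind have been studied mainly through sparse recovery, see,
e.g., \cite{hcd,fawzi,shi,khan}. For example, \cite{fawzi} treats state
estimation under sparse sensor attacks. In \cite{hcd}, Hashimoto, Chong and
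Dimarogonas introduced a recursive $\ell_1$-estimator for $M$ agents with
relative measurements. Their main result \cite[Theorem~2]{hcd} says that it
is correct exactly when fewer than $M/2$ nodes are faulty at each time. In
\cite[Theorem~7]{shi}, the same fraction is shown to suffice for recovering
constant sensor biases on a bipartite graph, and \cite{khan} considers
distance and bearing measurements. The guarantees in \cite{hcd,shi,khan} all
pass through a form of the null-space property (NSP), see
\cite[Chapter~4]{foucart}.

The only earlier proof of \cite[Theorem~2]{hcd} that we know is the original
one. It first proves both directions of the NSP characterization of
$\ell_1$-recovery. It then permutes the coordinates and the measurements to
make the output matrices block diagonal, applies the rank and kernel formulas
for incidence matrices, and tests the NSP on the permuted fault support.
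Finally, it transfers the outcome back to the original coordinates as a
one-step lemma, which is iterated in each direction.

Here we avoid this route by keeping the state of each node in one piece and
comparing costs directly. The paper makes two contributions:
\begin{enumerate}
\item We prove \cite[Theorem~2]{hcd}, with unchanged hypotheses and
conclusion, from the single inequality \eqref{key}. The proof needs no
recovery theorem, incidence matrix, rank computation or change of
coordinates, and necessity needs no calculation of its own. All of it is in
Appendix~\ref{appA}.
\item We sharpen the error bound \cite[Theorem~3]{hcd} and determine how ties
between minimizers affect it. The first contribution does not depend on this
one.
\end{enumerate}

The inequality itself is classical. In facility location it gives the
majority theorem of Witzgall \cite{witzgall}, by which a site that carries at
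least half of the total weight minimizes the weighted sum of distances. It is
also what the usual estimate behind the NSP becomes when the only ambiguity
is a common translation. In robust statistics, the same phenomenon is the
breakdown point $1/2$ of the median and of the $L_1$ location estimator
\cite{lopuhaa}. Our observation is that each step of the estimator in
\cite{hcd} is a location problem in $\mathbb{R}^n$, so that this inequality
and its equality case already contain the whole theorem.

Sections~II and~III recall the graph terminology, the model and the
estimator. Section~IV states the main theorem, and Section~V the error bound.
Section~VI works out two examples, and Section~VII concludes. The proofs are
in the appendices.

\smallskip\noindent
\textbf{Notation:} We write $v^{(l)}$ for the $l$-th entry of a vector $v$,
$A^{(l,j)}$ for the $(l,j)$ entry of a matrix $A$, and
$\|v\|_1=\sum_l|v^{(l)}|$. The number of elements of a set $S$ is $|S|$.
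Statements of \cite{hcd} are numbered as in its arXiv version.

\section{Preliminaries}
Let $\mathcal{G}=(\V,\E)$ be a directed graph with $\V=\{1,\ldots,M\}$ and
$\E\subseteq\V\times\V$. It is called \emph{weakly connected} if any two
nodes are joined by a path whose edges may be traversed in either direction.
This definition is all the graph theory that we need.

\section{Problem formulation}
\subsection{Dynamics}
The model is that of \cite{hcd}. The agents are the nodes of a weakly
connected graph $\mathcal{G}$, and for $k\ge1$ node $i$ obeys
\begin{equation}\label{dyn}
x_i(k)=A_ix_i(k-1)+B_iu_i(k-1)+f_i(k).
\end{equation}
Here $x_i\in\mathbb{R}^n$ is its state, $u_i\in\mathbb{R}^m$ is a known input
and $f_i\in\mathbb{R}^n$ is an unknown fault. The matrices $A_i,B_i$ are
arbitrary. We write $x,u,f$ for the stacked vectors, and $A,B$ for the block
diagonal matrices with blocks $A_i,B_i$. The set of faulty nodes at time $k$
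is $\I_k=\{i:f_i(k)\neq0\}$. It may vary with $k$, and the estimator does not
know it. The faults with a given set $\I\subseteq\V$ of faulty nodes form the
set
\[
\F_{\I}=\{f\in\mathbb{R}^{nM}: f_i\neq0 \text{ if and only if } i\in\I\}.
\]

The output $y(k)$ contains $x_i(k)-x_j(k)$ for every $(i,j)\in\E$. Node $1$,
the leader, has a mode $a_1(k)\in\{0,1\}$. In the \emph{active} mode,
$a_1(k)=1$, the output also contains $x_1(k)$. In the \emph{non-active} mode,
$a_1(k)=0$, it contains nothing further. We abbreviate this as
$y(k)=C_{a_1(k)}x(k)$.

\begin{myas}\label{init}
At the initial time, $a_1(0)=1$ and $\I_0=\emptyset$.
\end{myas}

\subsection{The $\ell_1$-estimator}
The estimates of \cite{hcd} are defined recursively by
\begin{align}
\hat x(k)&\in\underset{\xi\in\mathbb{R}^{nM}}{\arg\min}\
\|\xi-A\hat x(k-1)-Bu(k-1)\|_1\notag\\
&\qquad\text{s.t.}\quad C_{a_1(k)}\xi=y(k),\label{est}\\
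\hat f(k)&=\hat x(k)-A\hat x(k-1)-Bu(k-1),\label{fest}
\end{align}
where quantities at time $-1$ are set to zero. As in the analysis of
\cite{hcd}, recovery means unique recovery: the assertion $\hat x(k)=x(k)$
says that $x(k)$ is the only minimizer in \eqref{est}.

\section{Analysis of the estimator}
The following is \cite[Theorem~2]{hcd}.

\begin{mythm}\label{main}
Let Assumption~\ref{init} hold, and fix an initial state and sets
$\I_1,\I_2,\ldots\subseteq\V$. Then (a) and (b) below are equivalent.
\begin{enumerate}
\item[(a)] $|\I_k|<M/2$ for every $k\ge1$.
\item[(b)] For all sequences of faults $f(k)\in\F_{\I_k}$, inputs
$u(k-1)\in\mathbb{R}^{mM}$ and modes $a_1(k)\in\{0,1\}$, $k\ge1$, we have
$\hat x(k)=x(k)$ and $\hat f(k)=f(k)$ for every $k\ge1$.
\end{enumerate}
\end{mythm}

Appendix~\ref{appA} contains the proof. In words, the only error that the
measurements allow is a shift of all nodes by one vector $c$. Such a shift
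costs $\|c\|_1$ at each fault-free node. It saves at most $\|c\|_1$ at each
faulty node, and exactly that much if the fault is $-c$.

\begin{myrem}[On ties]
The uniqueness convention matters only when $|\I_k|=M/2$. For $|\I_k|>M/2$
and the fault used in Appendix~\ref{appA}, the true state is not a minimizer
at all. Nor can a rule for breaking ties raise the threshold. In the
non-active mode, the fault $-c$ on $\I_k$ and the fault $c$ on
$\V\setminus\I_k$ produce the same output $y(k)$, so every rule is wrong for
at least one of them.
\end{myrem}

\begin{myrem}[On other norms and dynamics]
The proof is unchanged if the objective is the sum over the nodes of any
fixed norm on $\mathbb{R}^n$, such as the Euclidean norm of block-sparse
recovery. It is also unchanged if $Ax+Bu$ is replaced, in both the plant and
the estimator, by any known function of $(x,u,k)$.
\end{myrem}

\section{Analysis of the estimator under an inexact previous estimate}
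We now let $\hat x(k-1)$ be an arbitrary vector near $x(k-1)$, as may result
from numerical error or an uncertain initial state. Let $\eta$ be the sum of
the absolute values of all entries of $A$.

\begin{mythm}\label{robust}
Let $k\ge1$, $|\I_k|<M/2$ and $\|\hat x(k-1)-x(k-1)\|_1\le d_{\max}$, and put
$h=\lceil M/2\rceil-|\I_k|$. For any fault $f(k)\in\F_{\I_k}$, any input and
either mode, every minimizer in \eqref{est} satisfies
\begin{align}
\|\hat x(k)-x(k)\|_1&\le\frac{M}{h^2}\,\eta d_{\max},\label{xb}\\
\|\hat f(k)-f(k)\|_1&\le\Big(1+\frac{M}{h^2}\Big)\eta d_{\max}.\label{fb}
\end{align}
If the minimizer is unique, both bounds also hold with
$h=\lfloor M/2\rfloor+1-|\I_k|$.
\end{mythm}

Appendix~\ref{appB} contains the proof. For comparison, put $g=M-2|\I_k|$.
Then \cite[Theorem~3]{hcd} is \eqref{fb} with $g$ in place of $h^2$. For a
unique minimizer we have $h\ge(g+1)/2$, hence $h^2\ge g$. So that bound
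follows, and it is strictly improved when $g\ge2$. For an arbitrary minimizer
we have $h=\lceil g/2\rceil$, and the bound still follows unless $g=2$. The
second example below shows that this exception cannot be removed.

\section{Illustrative examples}
Let $n=1$ and let the leader be non-active at time $k$. We write $J(c)$ for
the objective of \eqref{est} at the true state shifted by $c$, see
\eqref{cost}.

First take $M=3$ and an exact previous estimate. For $f(k)=(-3,0,0)$, the
cost $J(c)=|c-3|+2|c|$ is least only at $c=0$, so the estimate is correct.
For $f(k)=(-3,-3,0)$, the cost $J(c)=2|c-3|+|c|$ is least only at $c=3$. The
estimator then returns $\hat f(k)=(0,0,3)$ and blames the only fault-free
node.

Next take $M=6$, $A=\operatorname{diag}(1,0,0,0,0,0)$ and
\begin{align*}
x(k-1)-\hat x(k-1)&=(1,0,0,0,0,0),\\
f(k)&=(0,1,1,0,0,0),
\end{align*}
so that $g=2$ and $\eta=d_{\max}=1$. Every $c\in[-1,0]$ minimizes
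$J(c)=3|c+1|+3|c|$. The choice $c=-1$ gives $\|\hat f(k)-f(k)\|_1=5$, whereas
the bound of \cite[Theorem~3]{hcd} is $4$. Note also that
$\|\hat f(k)\|_1=3>2=\|f(k)\|_1$. Thus the comparison
$\|\hat f(k)\|_1\le\|f(k)\|_1$ made in \cite[Appendix~C]{hcd} can fail after
an inexact estimate, which is why Appendix~\ref{appB} argues differently.

\section{Conclusions}
In this paper, we treated each step of the estimator of \cite{hcd} as the
choice of one shift common to all nodes. The threshold $M/2$ then follows
from the triangle inequality and its equality case. The same description
gives a sharper bound on the effect of an inexact previous estimate.

\appendices
\section{Proof of Theorem~\ref{main}}\label{appA}
A vector $\xi$ matches the relative measurements at time $k$ if and only if
$\xi_i-x_i(k)=\xi_j-x_j(k)$ on every edge $(i,j)$. By weak connectivity, the
feasible points of \eqref{est} are therefore the shifts
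\begin{equation}\label{shift}
\xi_i=x_i(k)+c\quad\text{for all } i\in\V,
\end{equation}
where $c\in\mathbb{R}^n$ is free in the non-active mode and $c=0$ in the
active mode. In particular, $\hat x(0)=x(0)$.

Suppose that $k\ge1$ and $\hat x(k-1)=x(k-1)$. By \eqref{dyn}, the objective
at the shift $c$ is $J(c)=\sum_{i\in\V}\|f_i(k)+c\|_1$. Compared with $c=0$,
each term with $i\notin\I_k$ rises by exactly $\|c\|_1$, and each term with
$i\in\I_k$ falls by at most $\|c\|_1$, by the triangle inequality. Hence
\begin{equation}\label{key}
J(c)-J(0)\ge(M-2|\I_k|)\,\|c\|_1,
\end{equation}
with equality if $f_i(k)=-c$ for all $i\in\I_k$.

\textbf{(a) $\Rightarrow$ (b):} The right side of \eqref{key} is positive for
$c\ne0$, so $c=0$ is the only minimizer. By induction, $\hat x(k)=x(k)$ for
all $k$. Then \eqref{dyn} and \eqref{fest} give $\hat f(k)=f(k)$ for all
$k\ge1$.

\textbf{(b) $\Rightarrow$ (a):} Fix $k\ge1$ and $c\neq0$. Choose sequences as
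in (b) with $a_1(k)=0$ and $f_i(k)=-c$ for all $i\in\I_k$. All state
estimates are exact, so \eqref{key} applies, and it is an equality. The shift
$c$ is feasible and $0$ is the only minimizer, so
$0<J(c)-J(0)=(M-2|\I_k|)\|c\|_1$. Thus $|\I_k|<M/2$. \hfill$\Box$

\section{Proof of Theorem~\ref{robust}}\label{appB}
Put $e_i=x_i(k-1)-\hat x_i(k-1)$. The feasible points are again the shifts
\eqref{shift}, and the objective is now
\begin{equation}\label{cost}
J(c)=\sum_{i\in\V}\|r_i+c\|_1,\qquad r_i=f_i(k)+A_ie_i.
\end{equation}
Let $c$ be the minimizing shift that defines $\hat x(k)$. Then
\[
\hat x_i(k)-x_i(k)=c,\qquad \hat f_i(k)-f_i(k)=A_ie_i+c.
\]
Since $\sum_i\|A_ie_i\|_1\le\eta d_{\max}$, both \eqref{xb} and \eqref{fb}
will follow from $h^2\|c\|_1\le\eta d_{\max}$. In the active mode $c=0$, so
assume that the leader is non-active.

We use the standard argument that a minimizer of absolute deviations is a
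median. Fix $l$ with $c^{(l)}\neq0$, and suppose that $c^{(l)}>0$; the other
sign is symmetric. Let $P=\{i\in\V:r_i^{(l)}+c^{(l)}\le0\}$. Lowering
$c^{(l)}$ by a small $\varepsilon>0$ changes $J$ by $(2|P|-M)\varepsilon$.
Hence $|P|\ge M/2$, with strict inequality if the minimizer is unique. For
either definition of $h$, it follows that $P$ contains at least $h$
fault-free nodes. Each of them satisfies
\[
|c^{(l)}|\le|(A_ie_i)^{(l)}|\le\alpha_{il}\|e_i\|_1,
\]
where $\alpha_{il}=\sum_{j=1}^n|A_i^{(l,j)}|$. Taking square roots, summing
over these nodes and applying the Cauchy--Schwarz inequality, we obtain
\[
h^2|c^{(l)}|\le\Big(\sum_{i\in\V}\sqrt{\alpha_{il}\|e_i\|_1}\Big)^2
\le d_{\max}\sum_{i\in\V}\alpha_{il}.
\]
This also holds when $c^{(l)}=0$. Summing over $l$ and using
$\sum_{i,l}\alpha_{il}=\eta$ gives $h^2\|c\|_1\le\eta d_{\max}$.
\hfill$\Box$

\end{document}
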